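# The Best Worst-Case Rate of Bordered Eigenvalue Methods for the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Several matrix-free methods solve the trust-region subproblem by adjusting the corner entry of a bordered matrix. The method of Santos and Sorensen computes two eigenpairs per step and converges superlinearly near the solution. This paper determines what can be guaranteed for all problems at once. We assume exact arithmetic, a fixed border and unrestricted dimension, with the Hessian accessible only through the $r$ smallest eigenpairs of $k$ bordered matrices. For radii $\Delta\ge1/k$ with $\ln(1+\Delta^2)=o(k)$, the least worst-case error of a deterministic method is
$$\Big((1+o(1))\,\frac{\ln(1+\Delta^2)}{4k}\Big)^k .$$
One eigenpair per step attains this rate. No number of further eigenpairs improves it, even on positive definite problems for which every eigenvector has a nonzero first component. When $\ln(1+\Delta^2)\ge k$, the best rate is only linear. For $\Delta\ge1/k$ and large $k$, randomization reduces the $k$th root of the expected error by at most a constant factor.

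## 1 Introduction

The trust-region subproblem is
$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\qquad\text{s.t. }\ \|x\|\le\Delta, \tag{1}$$
where $A=A^T\in\mathbb R^{n\times n}$, $g\in\mathbb R^n$ and $\Delta>0$. It supplies the steps of many optimization methods and is used to regularize ill-posed problems.

When shifts of $A$ can be factored, (1) is usually solved as in Moré and Sorensen [4]. For larger problems, Sorensen [10] and Rendl and Wolkowicz [7] compute the smallest eigenpair of
$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}$$
and adjust $\alpha$. Santos and Sorensen [9] (see also [8]) add the second eigenpair, so that one iteration also covers the hard case. They prove local superlinear convergence, in a neighborhood that depends on the spectrum. Their experiments take more iterations at large radii, and they expect ill-posed problems to require further refinements.

The purpose of this work is to find how much any refinement of this kind can achieve. Multiplying $\psi$ by a constant, we assume $\|A\|\le1$ and $\|g\|\le\Delta$. The *error* of a feasible $x$ is $(\psi(x)-\psi_*)/\Delta^2$, where $\psi_*$ is the optimal value. A *method* knows $g$, $\Delta$, $k$ and $r$. It makes at most $k$ *calls*, in each of which it chooses $\alpha$ and receives the $r$ smallest eigenpairs of $B_\alpha$ exactly. It then returns a feasible vector. Its storage and arithmetic are unlimited, but it has no other access to $A$. The main iteration of [9] has this form with $r=2$.

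Let $E_k$ be the infimum, over deterministic methods, of the worst error over problems of all dimensions. Let $E_k^{\rm ran}\le E_k$ be the same quantity for the expected error of randomized methods, and put $L=\ln(1+\Delta^2)$. We prove that, uniformly in $r$,
$$E_k^{1/k}=(1+o(1))\frac{L}{4k}\qquad\text{if }k\to\infty,\quad \Delta\ge1/k,\quad L/k\to0 . \tag{2}$$
We also prove that there are absolute constants $c,C>0$ such that, for all large $k$, all $r$ and all $\Delta\ge1/k$,
$$c\min\{1,L/k\}\le (E_k^{\rm ran})^{1/k}\le E_k^{1/k}\le\min\{3/4,\ CL/k\}. \tag{3}$$
Thus the radius governs the rate, and the number of eigenpairs does not. In particular, no method converges superlinearly uniformly in the radius.

We know of no published lower bound for this model. Carmon and Duchi [2] bound a different resource, the number of matrix-vector products. Kressner, Lu and Vandereycken [3] obtain the local order $1+\sqrt2$ for a subspace method in univariate eigenvalue optimization. Optimal root finding is studied in [1] for smooth functions and in [13] for monotone concave ones. A lower bound for those classes does not by itself apply here, because our examples must come from a matrix and must reproduce its eigenvectors.

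Several ideas are borrowed. Combining Newton's method with bisection on a logarithmic scale is due to Y. Ye [12], and charging slow Newton steps to a change of slope appears in Radzik [6]. The lower bound uses a resisting oracle as in Nemirovski and Yudin [5], with perturbations that vanish at earlier iterates as in Brent, Winograd and Wolfe [1].

In §2 we describe the information that a call provides. An algorithm with $r=1$ is given in §3 and analyzed in §4. The examples that prove the lower bounds are built in §5, and §6 contains conclusions.

## 2 Structure of the Problem

Let $\delta_1$ be the smallest eigenvalue of $A$. Fix $\delta<\delta_1$, put $T=A-\delta I$, and define
$$x(s)=-(T+sI)^{-1}g,\qquad f(s)=-g^Tx(s)=\sum_t\frac{\gamma_t^2}{t+s},\qquad m(s)=\|x(s)\|^2 .$$
Here $t$ runs over the eigenvalues of $T$, and the $\gamma_t$ are the coefficients of $g$ in an orthonormal eigenvector basis. We have
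$$f'(s)=-m(s),\qquad x(s)^Tx(s')=\frac{f(s)-f(s')}{s'-s},\qquad Tx(s)=-g-sx(s). \tag{4}$$

As in [9, §2], $(1\ \ x(s)^T)^T$ is an eigenvector of $B_\alpha$ with eigenvalue $\delta-s$ when $\alpha$ equals
$$\alpha(s)=\delta-s+f(s).$$
We call $s$ the *node* of this eigenpair. Where $T+sI$ is positive definite, $\alpha(s)$ is convex and decreasing, and $\delta-s$ is the smallest eigenvalue and is simple.

A problem is *unreduced* if $A$ has simple eigenvalues and every $\gamma_t$ is nonzero. Then $B_\alpha$ has exactly one eigenvalue in each of the $n+1$ open intervals determined by the spectrum of $A$. Every eigenpair has a node, and so reveals an exact value of $f$ and of $f'$. In this case we take the first components of the eigenvectors to be positive. The next lemma shows that the eigenvectors reveal no more than these values.

**Lemma 1:** *Let $(A,g)$ be unreduced, with $A$ positive definite and $\delta=0$. Let $S$ be the set of nodes returned by some calls, and let $\mathcal X=\operatorname{span}\{g,\ x(s):s\in S\}$. Obtain $\hat f$ from $f$ by replacing the $\gamma_t^2$ with other positive numbers. Suppose that $\hat f-f$ and its derivative vanish on $S$, and that $\hat f-f=O(s^{-3})$ at infinity. Then there is an unreduced problem $(\hat A,g)$ with function $\hat f$ that gives the same answers to these calls. Moreover, $y^T\hat Ay=y^TAy$ for all $y\in\mathcal X$.*

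**Proof:** Choose $\hat g$ so that $(A,\hat g)$ has the function $\hat f$, and let $\hat x(s)$ be its vectors. Expansion at infinity gives $\|\hat g\|=\|g\|$ and $\hat g^TA\hat g=g^TAg$. By (4), the families $\{g,x(s)\}$ and $\{\hat g,\hat x(s)\}$, $s\in S$, have equal Gram matrices in both the Euclidean and the $A$ inner product.

Hence some orthogonal $Q$ maps the second family to the first. Take $\hat A=QAQ^T$. Every returned eigenpair remains an eigenpair. It also keeps its index, because the spectrum of $A$ has not moved. □

**Lemma 2:** *In Lemma 1, let $\hat\psi_*$ be the optimal value for $(\hat A,g)$, and let $J$ be $I$ on $\mathcal X$ and $-I$ on $\mathcal X^\perp$. Then $(J\hat AJ,g)$ also gives the same answers. For every feasible $x$, the mean of its errors for these two problems is at least $(\psi_*-\hat\psi_*)/\Delta^2$.*

**Proof:** The first claim holds because $J$ fixes $g$ and each $x(s)$, $s\in S$. Both problems have optimal value $\hat\psi_*$. Write $x=y+z$ with $y\in\mathcal X$ and $z\perp\mathcal X$. The mean of the two objective values is $\psi(y)+\frac12z^T\hat Az$. This is at least $\psi_*$, since $y$ is feasible. □

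## 3 The Algorithm

The algorithm uses only the smallest eigenpair. Its parameters are an integer $k\ge2$ and a tolerance $\varepsilon\in(0,1/2]$.

### 3.1 Initializing $\alpha$

The first call uses $\alpha=1+\Delta^2/\varepsilon$. Let it return the eigenvalue $\lambda_0\le\delta_1\le1$, and let $z$ be the last $n$ components of the eigenvector, scaled to unit length. The eigenvalue equations give
$$z^TAz=\lambda_0+\frac{(g^Tz)^2}{\alpha-\lambda_0}\le\lambda_0+\varepsilon .$$
We set $\delta=\min\{\lambda_0,0\}-\varepsilon$. Then $T$ is positive definite and $\|T\|\le3$.

Let $s_*$ be the least $s\ge0$ with $m(s)\le\Delta^2$. Since $\|g\|\le\Delta$, we have $s_*\le1$. The second call uses $\alpha=\delta-1+\|g\|^2/4$. This lies between $\alpha(4)$ and $\alpha(1)$, so its node lies in $[1,4]$.

### 3.2 Safeguarded Newton Steps

We maintain an interval $[s_L,s_U]$ containing $\max\{s_*,\varepsilon\}$. Initially $s_L=\varepsilon$, and $s_U$ is the node just found. A node cannot be prescribed, so we aim at $\sigma=\sqrt{s_Ls_U}$ by a Newton step from $s_U$:
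$$\alpha^+=\alpha(s_U)+(1+m(s_U))(s_U-\sigma). \tag{5}$$
By convexity, the new node $s^+$ lies in $[\sigma,s_U)$. It replaces $s_L$ if $m(s^+)>\Delta^2$, and replaces $s_U$ otherwise. These steps continue until $s_U\le k^4s_L$.

### 3.3 Termination

Suppose first that $s_L$ was never replaced, so that $s_U\le k^4\varepsilon$. Put $\lambda=\delta-s_U<0$. The vector $x=x(s_U)$ is feasible and minimizes
$$\psi(y)+\tfrac\lambda2(\Delta^2-\|y\|^2),$$
whose minimum is at most $\psi_*$. If $\lambda_0\ge0$ we return $x$, with error at most $|\lambda|/2$. Otherwise we return $x+\tau z$, where $\|x+\tau z\|=\Delta$ and $\tau x^Tz\ge0$. Then $|\tau|\le\Delta$, and the error is at most $\frac12z^T(A-\lambda I)z\le\varepsilon+s_U/2$. Both errors are at most $k^4\varepsilon$.

Suppose next that $s_L$ was replaced. Then $s_L<s_*\le s_U$, both endpoints are computed nodes, and $x(s_*)$ solves (1). For the analysis, introduce
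$$\xi=\frac{\alpha-\alpha(s_*)}{s_*(1+\Delta^2)},\qquad G(\xi)=m(s)-\Delta^2 .$$
On $[s_*/2,2s_*]$, the slope $|\alpha'|=1+m$ is within a factor 4 of $1+\Delta^2$. Also $|m'|\le2m/s$ and $|m''|\le3|m'|/s$. For $|\xi|\le1/8$ it follows that
$$|s-s_*|\le4|\xi|s_*,\qquad \Big|\frac{G''}{G'}\Big|\le\frac{5s_*(1+\Delta^2)}{s(1+m)}\le40 .$$
The secant method for $m=\Delta^2$ in the variable $\alpha$ therefore satisfies $|\xi_{i+1}|\le C|\xi_i||\xi_{i-1}|$ there, with an absolute constant $C\ge4$.

On $[s_L,s_U]$ the slope varies by a factor of at most $k^8$. Hence $O(\ln k)$ bisections in $\alpha$ give two points with $|\xi|\le1/(2C)$. After $O(\ln\ln(4/\varepsilon))$ secant steps we have $|s-s_*|\le\varepsilon s_*$, and so $\|x(s)-x(s_*)\|\le2\varepsilon\Delta$. We return the projection of $x(s)$ onto the ball. Since $\psi$ is $2\Delta$-Lipschitz there, the error is at most $4\varepsilon\le k^4\varepsilon$.

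**Algorithm 1:**

1. Make the two calls of §3.1.
2. While $s_U>k^4s_L$, call with (5) and update the interval.
3. Finish as in §3.3.

## 4 Convergence Analysis

We measure progress by $u=s-s_*$. By (4),
$$\alpha(s_*)-\alpha(s_*+u)=uZ(u),\qquad Z(u)=1+x(s_*+u)^Tx(s_*).$$
The function $Z$ is positive and nonincreasing for $u\ge0$, and $\ln Z(0)\le L$. Define $\kappa(u)=-uZ'(u)/Z(u)$.

**Lemma 3:** *In a step (5) from $s=s_U$ we have $s^+\le0.6\,s$. If $s^+>s_*$, then also $s^+\le\max\{\sigma,s_*\}+u\kappa(u)$.*

**Proof:** By (4), and since $x(s)^Tx(s^+)\le(s/s^+)\,m(s)$,
$$(s-\sigma)(1+m(s))=(s-s^+)\big(1+x(s)^Tx(s^+)\big)\le(s-s^+)\frac s{s^+}(1+m(s)).$$
Thus $s^+\le s/(2-\sigma/s)$, and $\sigma/s\le1/4$ gives the first claim.

For the second, put $u^+=s^+-s_*$. Since $1+m(s)=Z(u)+uZ'(u)$, equation (5) reads
$$u^+Z(u^+)=u\kappa(u)Z(u)+(\sigma-s_*)(1+m(s)).$$
Now divide by $Z(u^+)\ge Z(u)\ge1+m(s)$. □

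The next lemma shows that all the contraction factors share one budget. It is the source of the constant $L/4$.

**Lemma 4:** *If $u_j>0$ and $u_{j+1}\le\rho u_j$, where $\rho\le0.6$, then $\sum_j\kappa(u_j)\le(\frac14+5\sqrt\rho\,)L$.*

**Proof:** Let $M=T+s_*I$ and $v=M^{-1/2}g$. Then
$$Z(u)=1+v^T(M+uI)^{-1}v=\prod_i\frac{u+a_i}{u+b_i},$$
where $a_i\ge b_i>0$ are the ordered eigenvalues of $M+vv^T$ and $M$. Consequently
$$\kappa(u)=\sum_i\int_{b_i}^{a_i}\frac{tu}{(t+u)^2}\,\frac{dt}t,\qquad \sum_i\int_{b_i}^{a_i}\frac{dt}t=\ln Z(0)\le L .$$
Fix $t$ and sum $tu_j/(t+u_j)^2$ over $j$. The point nearest to $t$ on a logarithmic scale contributes at most $1/4$. On either side of it, the other points contribute at most $\rho^{1/2},\rho^{3/2},\dots$. Their total is at most $2\sqrt\rho/(1-\rho)\le5\sqrt\rho$. □

**Theorem 1:** *For all sufficiently large $k$, and all $\Delta>0$ and $r\ge1$, we have $E_k\le(3/4)^k$. If $k\to\infty$ with $\Delta\ge1/k$ and $L/k\to0$, then $E_k^{1/k}\le(1+o(1))L/(4k)$.*

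**Proof:** Run Algorithm 1 with $\varepsilon=b^k$. For the first claim take $b=2/3$. For the second take $b=(1+\eta)L/(4k)$, with $\eta>0$ fixed. In both cases $\ln(1/b)=O(\ln k)$, so steps 1 and 3 use $O(\ln k)$ calls. The error is at most $k^4b^k$, and it remains to show that there are at most $k$ calls.

A Newton step with $s^+<s_*$ or $s^+\le k\sigma$ multiplies $\ln(s_U/s_L)$ by at most $3/4$. There are $O(\ln k)$ such steps. By Lemma 3 there are also $O(\ln k)$ steps with $s_*\le s^+\le ks_*$.

Call the remaining steps *regular*. They have $s^+>k\max\{\sigma,s_*\}$, so by Lemma 3
$$\varepsilon\le u^+\le u\min\Big\{0.6,\ \frac{\kappa(u)}{1-1/k}\Big\}. \tag{6}$$
Suppose there are more than $k$ calls. Then there are at least $k-O(\ln k)$ regular steps. The quantity $s_U-s_*$ starts at no more than 4 and never increases. Hence $b^k\le4\,(0.6)^{k-O(\ln k)}$, which is false for $b=2/3$ and large $k$.

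For the second claim put $\rho=\sqrt{L/k}$. By Lemma 4, the values of $\kappa$ in the regular steps sum to at most $5L$. At most $10L/\rho=10\rho k$ of them exceed $\rho/2$. We can therefore select $N=(1-\zeta)k$ regular steps with $\kappa\le\rho/2$, where $0\le\zeta=O(\rho+k^{-1}\ln k)$.

By (6), consecutive selected values of $u$ have ratio at most $\rho$. Lemma 4 and the arithmetic-geometric mean inequality give
$$b^k\le4\left(\frac{(\frac14+5\sqrt\rho\,)L}{(1-1/k)N}\right)^{N}.$$
Since $\zeta\ln(k/L)\to0$, taking $k$th roots yields $b\le(1+o(1))L/(4k)$. This contradicts the choice of $b$. □

## 5 Worst-Case Examples

The examples resemble noisy ill-posed problems. Their *main* eigenvalues decay geometrically, and the corresponding part of $A^{-1}g$ lies in the trust region. Far below these is a group of *small* eigenvalues, on which $A^{-1}g$ is very large. The small eigenvalues will absorb the information in the additional eigenpairs.

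### 5.1 The Problems

Take $\delta=0$. Give each eigenvalue $t$ the *height* $H_t=\gamma_t^2/t$ and the *mass* $\nu_t=H_t/t$. Thus
$$f(s)=\sum_t\frac{H_t}{1+s/t},$$
and $\nu_t$ is the square of a component of $A^{-1}g$.

Fix $a\in(0,1/12]$, and let $\mu_0>0$ be sufficiently small in terms of $a$ alone. Put
$$K=k+2,\qquad \mu=\min\{\mu_0,L/K\},\qquad q=(1-6a)\mu/4,\qquad \omega=\sqrt q .$$
Let $V_j=(1+\Delta^2)(1+\mu)^{j-K}$, so that $V_0\ge1$. For $1\le j\le K$ define
$$\sigma_j=q^j,\qquad w_j=\frac{V_j-V_{j-1}}{4+12a},\qquad d_j=w_j\sigma_j .$$

The main eigenvalues of *level* $j$ are $\sigma_j$, $2\sigma_j$ and $\sigma_j/\omega$. The small eigenvalues are $R^{-2},R^{-4},\dots,R^{-4rK}$, where $R$ is large and is chosen last. Split them into consecutive blocks $U_1<\dots<U_K$ of size $2r$, and put $\tau_j=(\min U_j)/R$.

In §§5.1–5.3, constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $R\to\infty$ with the other parameters fixed, uniformly over the heights and nodes considered.

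The eigenvalues never move. The heights start in a box $W_0$ and will remain in a larger box $W$:

| Eigenvalue | Quantity | Range in $W_0$ | Range in $W$ |
|---|---|---|---|
| $\sigma_j$ | $\nu_t/w_j$ | $[2a,3a]$ | $[a,4+4a]$ |
| $2\sigma_j$ | $\nu_t/w_j$ | $[2a,3a]$ | $[a,4a]$ |
| $\sigma_j/\omega$ | $\nu_t/w_j$ | $[1+2a,1+3a]$ | $[a,1+4a]$ |
| $\max U_j$ | $H_t/d_j$ | $[3,4]$ | $[1,6]$ |
| other $t\in U_j$ | $rH_t/d_j$ | $[2,3]$ | $[2-1/r,\,3+1/r]$ |

Every problem in $W$ is unreduced and positive definite, with $\|A\|=\omega$ and $\|g\|^2\le2\omega^2\Delta^2+o(1)\le\Delta^2$. Its solution is on the boundary, since $\|A^{-1}g\|\to\infty$ with $R$.

Let $\tilde\alpha$ be the sum of the main heights. It plays the role of the critical parameter $\tilde\alpha$ of [9], although the hard case does not occur.

### 5.2 Changes That the Calls Cannot Detect

Number the calls $3,\dots,K$. We say that call $j$ is *admissible* if its nodes can be listed among one number $s_j\in[\sigma_j,\infty]$ and $r$ numbers $s_{j1},\dots,s_{jr}\in[-\tau_j,\tau_j]$. Unused places are filled with $\infty$ and $0$, respectively. For $j=1,2$ all places are unused.

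If $j\ge2$ and the calls up to $j$ are admissible, define $h_j=p_jN_j$, where
$$p_j(s)=d_j\,\frac{(1-s/s_j)^2}{(1+s/\sigma_j)(1+\omega s/\sigma_j)}\ \prod_{i<j}\frac{(1-s/s_i)^2}{(1+s/\sigma_i)(1+s/(2\sigma_i))},$$
$$N_j(s)=\prod_{i\le j}\frac{\prod_{l=1}^r(s-s_{il})^2}{\prod_{t\in U_i}(s+t)} .$$
The function $h_j$ and its derivative vanish at every node returned so far. It is $O(s^{-4})$ at infinity, because $s_1=s_2=\infty$. Its poles are simple, and adding it to $f$ changes $H_t$ by the value of $(1+s/t)h_j(s)$ at $s=-t$. Lemma 1 therefore applies whenever the new heights are positive.

**Lemma 5:** *Start in $W_0$ and add to $f$ any subset of $h_2,\dots,h_K$. The resulting heights lie in $W$, and level $j$ has total mass at most $V_j-V_{j-1}$. Adding $h_j$ increases $\tilde\alpha$ by $d_j+o(1)$.*

**Proof:** At a main eigenvalue, $N_j(-t)=1+o(1)$. Up to $o(1)$, the main heights therefore change by the coefficients in the partial fraction expansion of $p_j$. These sum to $p_j(0)=d_j$, which proves the last claim.

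*Level $j$.* Put $\theta=\sigma_j/s_j\in[0,1]$. For $0<t\le\sigma_j/\omega$, the product over $i<j$ equals $1+O(\omega)$ at $s=-t$. Apart from this factor, $p_j$ changes the masses at $\sigma_j$ and $\sigma_j/\omega$ by $w_j(1+\theta)^2/(1-\omega)$ and $-w_j(\theta+\omega)^2/(1-\omega)$. The changes are thus
$$w_j\big((1+\theta)^2+O(\omega)\big)\qquad\text{and}\qquad -w_j\big(\theta^2+O(\omega)\big). \tag{7}$$

*Earlier levels.* Let $t\in\{\sigma_i,2\sigma_i\}$ with $i<j$. At $s=-t$, the first fraction in $p_j$ has modulus at most $2/\omega$. Each factor with index strictly between $i$ and $j$ has modulus at most 3. The factor with index $i$, with its pole removed, has modulus at most 9. The remaining factors have product $1+O(q)$. Hence $\nu_t$ changes by
$$O\big(3^{j-i}d_j/(\omega\sigma_i)\big)=O\big(w_i(4q)^{j-i}/\omega\big).$$
The sum over all $j>i$ is $O(\omega w_i)$.

For small $\mu_0$ and large $R$, all changes other than the leading terms of (7) thus total at most $aw_j$ at each eigenvalue of level $j$. This gives the first three rows of the table. Since $(1+\theta)^2-\theta^2\le3$, level $j$ has mass at most
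$$(1+9a+3+3a)\,w_j=V_j-V_{j-1}.$$

*Small eigenvalues.* Let $t\in U_1\cup\dots\cup U_j$, so that $p_j(-t)=d_j+o(1)$. Within each block, pair the linear factors in the numerator of $N_j$ with those in the denominator. The zero paired with a pole $-t'$ has modulus at most $t'/R$. At $s=-t$, this pair has modulus $1+o(1)$ if $t'<t$, and $O(1/R)$ if $t'>t$. The pair with $t'=t$, multiplied by $1+s/t$, has modulus $1+o(1)$.

Therefore $h_j$ changes the height at $\max U_j$ by $d_j+o(1)$ in modulus, and every other small height by $o(1)$. This gives the last two rows. □

**Lemma 6:** *A problem obtained in Lemma 5 has $\psi_*=-\tilde\alpha/2+o(1)$. For $2\le j<K$, call $j+1$ on this problem is admissible if*
$$\alpha\le\tilde\alpha-(1-2a)d_j\qquad\text{or}\qquad\alpha\ge\tilde\alpha+ad_j .$$

**Proof:** The main part of $-A^{-1}g$ has squared norm at most $V_K-V_0\le\Delta^2$ and objective value $-\tilde\alpha/2$. Conversely, every feasible $x$ satisfies $2\psi(x)\ge-f(s)-s\Delta^2$ for $s>0$. Taking $s=1/R$ proves the first claim.

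By interlacing, the second through $r$th eigenvalues of $B_\alpha$ lie between $0$ and $\max U_1$. Their nodes are therefore in $[-\tau_{j+1},\tau_{j+1}]$. It remains to locate the first node, which exceeds $-\min U_1$.

Dropping the small eigenvalues from $f$ gives, for $s>0$,
$$\tilde\alpha-\alpha(s)\le s\Big(1+\sum_{t\ \rm main}\nu_t\frac t{t+s}\Big).$$
Take $s=\sigma_{j+1}$. The term 1 and the levels up to $j+1$ contribute at most $V_{j+1}$ to the bracket. A level $i\ge j+2$ contributes at most $(V_i-V_{i-1})\,\omega q^{i-j-2}$. The bracket is thus at most $(1+O(\mu))V_{j-1}$. Moreover,
$$\sigma_{j+1}V_{j-1}=(1-6a)(1+3a)d_j\le(1-3a)d_j .$$
For small $\mu_0$ we obtain $\alpha(\sigma_{j+1})\ge\tilde\alpha-(1-2a)d_j$. In the first case of the lemma, the first node is therefore at least $\sigma_{j+1}$.

Now take $s=\tau_{j+1}$. The blocks up to $U_j$ contribute $o(1)$ to $f(s)$, and each block $U_i$ has total height at most $14d_i$. Hence
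$$\alpha(\tau_{j+1})\le\tilde\alpha+14\sum_{i>j}d_i+o(1)=\tilde\alpha+O(qd_j)+o(1)<\tilde\alpha+ad_j .$$
In the second case, the first node is therefore below $\tau_{j+1}$. □

### 5.3 Deterministic Methods

**Theorem 2:** *For each $a\in(0,1/12]$ there is $\mu_0>0$ such that, for all $k,r\ge1$ and $\Delta>0$,*
$$E_k\ge\frac13\left(\frac{1-6a}4\,\min\Big\{\mu_0,\frac L{k+2}\Big\}\right)^{k+3}.$$
*This already holds for unreduced positive definite problems of order $(2r+3)(k+2)$ with solution on the boundary.*

**Proof:** Begin with any problem in $W_0$. Suppose the calls up to $j$ were admissible and the method now proposes $\alpha$.

If $\alpha\ge\tilde\alpha+ad_j$, keep the current problem. Otherwise add $h_j$ to $f$. By Lemmas 1 and 5, this can be done without altering $g$ or any earlier answer. It raises $\tilde\alpha$ by at least $(1-a)d_j$, so that now $\alpha\le\tilde\alpha-(1-2a)d_j$. In either case, answer from the current problem. By Lemma 6, call $j+1$ is admissible.

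We may assume that all $k$ calls are made. After the method returns its vector, add $h_K$. By Lemmas 5 and 6 the optimal value falls by $d_K/2+o(1)\ge d_K/3$. By Lemma 2, some problem consistent with every answer gives the returned vector an error of at least
$$\frac{d_K}{3\Delta^2}\ge\frac{q^K\mu}{3(4+12a)(1+\mu)}\ge\frac{q^{K+1}}3 .\qquad\square$$

**Remark:** Theorem 2 also holds if each call may replace the border by $\beta g$ with any $\beta\ge1$. The nodes then solve $f(s)-s/\beta^2=\alpha/\beta^2$, and both estimates in Lemma 6 hold with $\alpha/\beta^2$ in place of $\alpha$. Factors $\beta<1$ reduce the effective radius and are not covered.

### 5.4 Randomized Methods

A randomized method must face a problem chosen before its random choices are made. We use the fact that $f$ is linear in the heights. Methods are assumed measurable. By the *scalar data* we mean $\|g\|^2$ together with the returned nodes $s$ and the values $m(s)$.

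**Lemma 7:** *Let the vector $H$ of heights be uniform on $W$, and let each $\alpha$ be a function of the preceding scalar data. Given the scalar data of any number of calls, $H$ is uniform on the set of heights consistent with them. This set is an affine section of $W$.*

**Proof:** The claim holds initially, since $\|g\|^2$ is linear in $H$. Suppose $H$ is uniform on a section $\mathcal C$, fix $\alpha$, and reveal one more eigenpair. Its node $s(H)$ is smooth. Its level sets are given by the equation $f_H(s)=\alpha+s$, which is linear in $H$.

If $H\mapsto f_H(s)$ is constant on $\mathcal C$ for some attained $s$, then the node is constant on $\mathcal C$ and reveals nothing. Otherwise, implicit differentiation gives
$$\nabla s=\frac{\nabla_Hf_H(s)}{1+m(s)}\ne0$$
along $\mathcal C$, and the numerator depends only on $s$. By the coarea formula, the conditional density given $s$ is proportional to $1+m(s)$.

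In both cases we next condition on $m(s)$, which for fixed $s$ is linear in $H$. The resulting density is constant on a smaller section. □

**Theorem 3:** *There is an absolute $c>0$ such that $E_k^{\rm ran}\ge(c\min\{1,L/k\})^{k+3}$ for all $k,r\ge1$ and $\Delta>0$.*

**Proof:** Take $a=1/12$. Choose $H$ uniformly in $W$, and rotate the problem by an independent Haar distributed orthogonal matrix.

Given $H$ and the past, the rotation is uniform among those consistent with the vectors seen. By (4), the scalar data determine the component of each new vector $x(s)$ in the span of the earlier vectors, and the length of the remainder. The direction of the remainder is uniform, whatever $H$ is. The method could thus generate these vectors itself from the scalar data. Its choices of $\alpha$ are therefore a mixture, independent of $H$, of rules of the kind in Lemma 7.

Fix one such rule. Let $\mathcal G_j\subset W$ be the set of heights that the procedure of Theorem 2 reaches after call $j$, as its starting point ranges over $\mathcal G_2=W_0$. In passing to $\mathcal G_{j+1}$, one part of $\mathcal G_j$ stays fixed and the other is translated by the coefficients of $h_j$. This translation depends only on the scalar data, preserves those data, and stays in $W$. By Lemma 7 it preserves probability. Hence $\Pr(\mathcal G_{j+1})\ge\frac12\Pr(\mathcal G_j)$.

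The final translation by $h_K$ likewise gives a set $\mathcal G$ with
$$\Pr(\mathcal G)\ge2^{-k}\,\frac{\operatorname{vol}W_0}{\operatorname{vol}W}\ge c_1^K .$$
Here $c_1>0$ is absolute, by the table and the bound $(1+2/r)^{2r}\le e^4$.

Given $H$ and all the answers, the problem and its reflection by $J$ are equally likely. When $H\in\mathcal G$, Lemma 2 therefore bounds the conditional expected error below by $q^{K+1}/3$. The expected error is at least $c_1^Kq^{K+1}/3$, which proves the theorem. □

**Corollary:** *Statements (2) and (3) hold.*

**Proof:** If $\Delta\ge1/k$, then $\min\{1,L/k\}\ge1/(2k^3)$. The three extra powers in Theorems 2 and 3 thus change the $k$th root by a factor tending to 1. Since $a$ is arbitrary, Theorems 1 and 2 give (2).

Theorem 3 gives the lower bound in (3), and Theorem 1 gives the bound $3/4$. If no constant $C$ existed, there would be a sequence with $k\to\infty$ and $kE_k^{1/k}/L\to\infty$. Along it $L/k\to0$, contradicting (2). □

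## 6 Conclusions

For methods that see $A$ only through the smallest eigenpairs of $B_\alpha$, we have found the best worst-case rate for radii $\Delta\ge1/k$. For deterministic methods with $\ln(1+\Delta^2)=o(k)$, the best mean reduction per call is asymptotic to $\ln(1+\Delta^2)/(4k)$. The second eigenpair, which unifies the iteration in [9], cannot improve this guarantee, and neither can further eigenpairs. The local convergence theorem of [9] is unaffected, since our examples change with $k$.

The guarantee can be improved by changing the radius. Replacing $(g,\Delta)$ by $(\beta g,\beta\Delta)$ gives an equivalent problem, and scaling of the radius has been proposed on numerical grounds [11]. Statements (2) and (3) quantify its effect on the number of eigenproblems.

The best constants remain undetermined for randomized methods and when $\ln(1+\Delta^2)$ is of order $k$ or larger. Theorem 3 concerns the expected error, and we have not proved a version that holds with constant probability. Our analysis also does not address rounding errors or the cost of each eigenvalue computation.
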